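# On the power of plain stochastic gradients: learning parity from a random start, and going beyond statistical queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for backpropagation say when the gradients become small, but not which tasks get learned. For the latter, statistical query (SQ) lower bounds are the usual guide. Stochastic gradient descent (SGD) is known to escape them on networks engineered to emulate other algorithms. For fully connected networks with Gaussian weights, Abbe and Sandon conjectured that SGD fails whenever the initial network is almost uncorrelated with the target, as it is for parity. We disprove this conjecture. A tanh network with two hidden layers, initialized with variance one over fan-in and trained on the hinge loss with one constant stepsize, learns the parity of $d$ uniform bits in polynomial time for all large $d\equiv2\pmod 4$. The same procedure learns a family of parity tasks that is exponentially hard for every SQ algorithm. On this family, with inverse-polynomial gradient noise, raising the batch size from one to a polynomial makes the training time exponential. No choice of architecture, initialization, dropout or pretraining repairs this.

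## I. Introduction

Deep networks are trained by a short recipe: stack fully connected layers, draw the weights at random, and follow stochastic gradients. Ithapu, Ravi and Singh [1] asked how the network structure, the learning parameters and the data jointly determine the convergence of this recipe, and which choices are best for a given task. Adapting the randomized stopping rule of Ghadimi and Lan [2], they bounded the expected gradient norm of sigmoid networks, with and without dropout and denoising pretraining. Their bounds favor thin networks and large batches.

A small gradient does not mean that anything has been learned, so the question behind these bounds is which tasks the recipe solves in polynomial time. The prevailing answer treats a stochastic gradient as a noisy population average, that is, as a statistical query [3]. If this were accurate, sampling noise could never make an SQ-hard task easy for an ordinary network. We show that it can.

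*Overview:* A gradient computed on one example contains an exact copy of that example. When the second hidden layer is much wider than the first, two early iterations write two training inputs into the first layer with very large coefficients. Many first-layer units then saturate and stop moving. These units encode arithmetic information about the inner products with the two stored inputs, and the output layer learns to read it. All of this happens under a single constant stepsize.

Our **contributions** are as follows.

**(a)** We prove that plain SGD from the standard Gaussian initialization reaches zero loss on a class of tasks that includes parity under the uniform distribution. This refutes the conjecture of [5] for SGD.

**(b)** We show that the class contains an exponentially SQ-hard family. To our knowledge, this is the first superpolynomial separation of SGD from SQ algorithms that uses a standard architecture, activation and initialization with a constant stepsize.

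**(c)** We deduce an exponential gap between batch size one and polynomial batch sizes.

### A. Related Work

Parities are the standard example of the failure of gradient methods [4]. Abbe and Sandon [5] and Abbe et al. [6] showed that small-batch SGD can nevertheless emulate every efficient learner, using a purpose-built graph and initialization. For layered, fully connected networks with i.i.d. Gaussian weights of variance one over fan-in, [5, Sec. 1.3] conjectures the opposite. If the mean squared correlation between the target and the random network is superpolynomially small, then polynomially many steps of gradient descent or SGD should fail, even without noise.

Several results support that view. Nachum and Yehudayoff [7] observed that randomly initialized shallow networks fail on parity and asked for an explanation. Lower bounds for noisy gradient descent appear in [8], [9], [10], [11]. Abbe, Boix-Adserà and Misiakiewicz [12] remark that regularity of the network seems to constrain online SGD as gradient noise does. Positive results for the parity of all bits use special initializations: symmetric in [7], and discrete or nearly discrete in [9], [10]. Recently, Chen, Liang and Wang [13] separated constant-stepsize SGD on Gaussian-initialized networks from fixed feature maps. Our separation is from all SQ algorithms.

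We borrow several ideas. Units with $\pm1$ weights are known to be useful for parity [7], [9], [10]; here SGD takes such weights from the data. Feature learning by one large gradient step is studied in [14], and learning from similarities to stored examples in [15]. Feldman and Ghazi [16] showed that queries on pairs of examples can be exponentially stronger than ordinary queries. Our proofs also use the kernel description of a wide layer [17], Novikoff's perceptron argument [18], and a variant of the link between local privacy and statistical queries [19].

## II. Preliminaries

### A. Notation

A task is a distribution $\mathcal D$ of pairs $(x,y)\in\{\pm1\}^d\times\{\pm1\}$. With $\sigma=\tanh$, the network is

$$h(x)=(\sigma(Wx),1)\in\mathbb R^{M},\qquad g(x)=(\sigma(Vh(x)),1)\in\mathbb R^{m},\qquad f(x)=a\cdot g(x).$$

The appended ones provide biases for the second hidden layer and the output. The first layer has no bias. The entries of $W$, $V$ and $a$ start as independent centered Gaussians with variances $1/d$, $1/M$ and $1/m$.

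Let $\theta=(W,V,a)$. Iteration $t$ draws a fresh example $(x,y)\sim\mathcal D$ and takes a gradient step on the hinge loss $\max(0,1-yf(x))$:

$$\theta^{t+1}=\theta^t+\gamma\,\mathbf 1\{yf(x)<1\}\;y\,\nabla_\theta f(x).\tag{1}$$

The iteration is *active* if $yf(x)<1$. We write $\operatorname{err}(\theta)=\Pr_{\mathcal D}(yf(x)\le0)$. As in [1], [2], a run of $N$ iterations returns $\theta^R$, with $R$ uniform on $\{1,\dots,N\}$.

### B. Roadmap

Our positive result covers tasks in which an inner product reveals whether two labels agree.

**Definition 1 (Admissible task).** A task $\mathcal D$ is admissible if it satisfies three conditions.

- **(A1)** There is an integer $\nu\ge1$ such that, for all $(x,y),(x',y')$ in the support, $x\cdot x'/\nu$ is an odd integer if $y=y'$ and an even integer if $y\ne y'$.
- **(A2)** The pairs $(x,y)$ and $(-x,y)$ have the same probability.
- **(A3)** For every $x$ in the support and a random input $x'$,
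$$d^{-1}\le\Pr(x\cdot x'=0)\le d^{-1/3},\qquad \Pr(|x\cdot x'|>d^{3/4})\le d^{-3}.$$

On such a task, training passes through four stages.

1. The first active iteration enlarges the output weights.
2. The second adds a large multiple of its input $x_1$ to almost every row of $W$. These units are then saturated on all inputs except those orthogonal to $x_1$.
3. An orthogonal input $x_2$ eventually causes an active iteration and is stored in the same way. By (A1), no input is orthogonal to both $x_1$ and $x_2$.
4. The label of $x$ is determined by the ratio $x_1\cdot x:x_2\cdot x$. Permanently saturated units compare this ratio with many thresholds, and the output layer finishes as a perceptron.

**Why single examples?** Condition (A1) concerns the lowest bits of an inner product between two examples. An approximate average over many examples loses those bits. Sections IV and V make this precise. All proofs are in the Appendix.

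## III. Multi-layer Networks with Constant Stepsize

**Theorem III.1 (Plain SGD, Constant Stepsize).** *Let $d$ exceed an absolute constant, and let*

$$M\ge d^{70},\qquad m\ge M^{200},\qquad m^{-2/5}\le\gamma\le m^{-1/5}.$$

*For every admissible task, with probability at least $1-d^{-1/4}$, the infinite run (1) has fewer than $M^4$ active iterations. On this event it almost surely ends at a network with zero hinge loss. For every $N$,*

$$\mathbb E\operatorname{err}(\theta^R)\le\frac{M^4}{N}+d^{-1/4}.\tag{2}$$

*The bound on active iterations and (2) also hold if the parameters are perturbed between iterations, provided that the perturbations do not depend on future examples and their absolute values sum to at most $m^{-2}$ for each parameter.*

*Remarks:* The stepsize needs no fine tuning. It tends to zero, but it is far above the scale $1/m$ at which the whole network would behave as a kernel method. The last sentence of the theorem shows that the mechanism does not depend on exponentially precise weights. We have not optimized the exponents, and we make no claim about practical sizes.

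**Corollary III.2 (Parity).** *Let $d\equiv2\pmod4$ be large, $x$ uniform on $\{\pm1\}^d$, and $y=\prod_ix_i$. This task is admissible, so a network of polynomial size reaches expected error $2d^{-1/4}$ in polynomially many iterations. However, at initialization,*

$$\mathbb E_\theta\big(\mathbb E_x[yf(x)]\big)^2\le3e^{-d/8},\tag{3}$$

*and the same bound holds with $\sigma(f)$ in place of $f$.*

*Remarks:* The left side of (3) is the cross-predictability in the conjecture of [5], which does not prescribe a loss or a stepsize. The conjecture is therefore false for SGD. The corollary does not address full-batch gradient descent, other losses, or other residues of $d$.

## IV. Parities on Hidden Codes

A single known target cannot be SQ-hard, so we now construct a family of tasks.

Let $d\equiv4\pmod8$. Let $E\subset\mathbb F_2^d$ be the space of vectors of even Hamming weight, and put $Q(z)=|z|/2\bmod2$ on $E$. Then

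$$Q(z+z')=Q(z)+Q(z')+z\cdot z'.$$

Both $Q$ and the dot product descend to $\bar E=E/\{\mathbf 0,\mathbf 1\}$, where the dot product is nondegenerate. The code $C_0=\{(u,u):u\in\mathbb F_2^{d/2}\}$ is self-dual and contains $\mathbf 1$. On $C_0$, the form $Q$ is a nonzero linear function.

**Definition 2 (Hidden-code task).** Draw a uniformly random $Q$-preserving linear bijection $T$ of $\bar E$, and let $C\subset E$ be the preimage of $T(C_0/\{\mathbf 0,\mathbf 1\})$. Independently draw $s$ uniformly from $E$. An example of the task $\mathcal D_{C,s}$ is obtained by drawing $e$ uniformly from $C$ and setting

$$x_i=(-1)^{s_i+e_i},\qquad y=(-1)^{Q(e)}.$$

Since $Q$ is linear on $C$, the label is, up to a fixed sign, the parity of an unknown subset of the bits. Let $\mathcal D_0$ be the null task, in which $x$ is uniform among inputs with an even number of $-1$ entries and $y$ is an independent fair sign.

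**Theorem IV.1 (Admissible but SQ-hard).** *Let $d$ be large and put $\varepsilon=3\cdot2^{-d/4}$.*

*(i) The task $\mathcal D_{C,s}$ is admissible with probability at least $1-e^{-\sqrt d/4}$.*

*(ii) For every real function $\psi(x,y)$,*

$$\mathbb E_{C,s}\big(\mathbb E_{\mathcal D_{C,s}}\psi-\mathbb E_{\mathcal D_0}\psi\big)^2\le\varepsilon^2\,\mathbb E_{\mathcal D_0}\psi^2.\tag{4}$$

*(iii) Suppose an algorithm adaptively requests the means of $n$ functions bounded by $1$, each to tolerance $\tau$. For a suitable valid oracle, its classification error, averaged over $(C,s)$, is at least $\frac12-\varepsilon-n\varepsilon^2/\tau^2$.*

*Remarks:* Plain SGD learns almost all of these tasks in polynomial time, while every SQ algorithm needs exponentially many queries or exponentially small tolerance. An SQ lower bound therefore does not imply that SGD fails on a standard, randomly initialized network. The input distribution matters here: we do not claim that (1) learns an unknown parity under the uniform distribution.

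## V. Mini-batches, Dropout and Pretraining

We use a general model of mini-batch training. At each of $N$ iterations, the method chooses vector-valued maps $\Gamma_1,\dots,\Gamma_B$ of Euclidean norm at most $G$. The maps may depend on all past observations and on private randomness. The method then observes

$$\frac1B\sum_{i=1}^B\Gamma_i(x^i,y^i)+\mathcal N(0,\tau^2I)\tag{5}$$

for $B$ fresh examples. At the end it outputs any classifier.

Taking $\Gamma_i$ to be a clipped gradient covers every architecture, initialization, loss and stepsize schedule. Dropout and denoising masks are part of the private randomness, so the model also covers dropout and layer-wise pretraining.

**Theorem V.1 (Mini-batch Lower Bound).** *Averaged over $(C,s)$, the error of any such method is at least*

$$\frac12-\varepsilon\Big(1+NB\,e^{G^2/(2B^2\tau^2)}\Big).$$

*In particular, if $B\ge G/\tau$, the error is at least $\frac12-9NB\,2^{-d/4}$.*

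**Corollary V.2 (Single Examples vs. Mini-batches).** *Let $M=d^{70}$, $m=M^{200}$ and $\gamma=m^{-1/3}$. Train the network of Section II on a random hidden-code task, with gradients clipped at $G=m^2$ and noise level $\tau=m^{-4}$.*

- *With $B=1$ and $N=dM^4$, the expected error is $O(d^{-1/4})$.*
- *With $B=m^6$, expected error below $0.49$ requires $N\ge2^{\Omega(d)}$.*

*Remarks:* The two runs differ only in batch size. By Theorem V.1, the second cannot be rescued by depth, width, dropout or pretraining at the same $G$, $\tau$ and $B$. This is consistent with the bounds of [1], which improve with $B$ but concern stationarity only. It shows that choosing hyper-parameters by such bounds can cost an exponential factor in learning time.

## Appendix: Proofs

### A. Proof of Theorem III.1

The constants $c>0$ and those in $O(\cdot)$ are absolute. Terms $o(1)$ tend to zero uniformly as $d\to\infty$. A superscript $\circ$ denotes an initial value, and $z_k(x)=W_k^\circ\cdot x$. Perturbations are allowed throughout.

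**Gaussian kernels.** For $h,h'\in[-1,1]^M$, put $\langle h,h'\rangle=h\cdot h'/M$ and $|h|^2=\langle h,h\rangle$. With $v\sim\mathcal N(0,I/M)$, $u=v\cdot h$ and $u'=v\cdot h'$, define

$$K(h,h')=\mathbb E\,\sigma(u)\sigma(u'),\quad K_1(h,h')=\mathbb E\,\sigma'(u)\sigma'(u'),\quad K_2(h,h')=\mathbb E\,\sigma(u)\sigma''(u').$$

Let $Z$ be standard Gaussian, $\omega=(\mathbb E\sigma(Z)^2)^{1/2}<1$, and $\mu(r)=\mathbb E\sigma'(rZ)$. The function $\mu$ is positive and strictly decreasing for $r\ge0$. We use three facts.

- **(K1)** The kernels are Lipschitz functions of the Gram matrix of $(h,h')$, by Gaussian interpolation and boundedness of the derivatives of $\sigma$. Moreover, $K$ and $K_2$ are odd in $h$, and $K_1$ is even in $h$.
- **(K2)** The derivative of $K$ in the off-diagonal Gram entry is $K_1\ge c$. Hence $K$ has the sign of $\langle h,h'\rangle$, and $|K|\ge c|\langle h,h'\rangle|$. The same holds for $\phi(\rho)=\mathbb E\sigma(Z)\sigma(Z')$, where $Z,Z'$ are standard with correlation $\rho$.
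- **(K3)** If $\langle h,h'\rangle=o(1)$, then $K=o(1)$, $K_2=o(1)$ and $K_1=\mu(|h|)\mu(|h'|)+o(1)$.

Gaussian integration by parts gives

$$\mathbb E[\sigma(u)\sigma'(u')v_k]=(K_1h_k+K_2h'_k)/M,\tag{6}$$

$$\mathbb E[v_kv_{k'}v_M\,\sigma(u)]=M^{-3}h_kh_{k'}h_M\,\mathbb E\sigma'''(|h|Z)\qquad(k,k',M\text{ distinct}).\tag{7}$$

For $r>0$ we have $\mathbb E\sigma'''(rZ)=r^{-1}\mathbb E[Z\sigma''(rZ)]<0$, and the value at $r=0$ is $-2$. By continuity, $\mathbb E\sigma'''(rZ)\le-c$ on $[0,1]$.

**The initialization.** The following hold together with probability $1-O(1/d)$.

- **(G1)** For any three inputs $x,x',x''$ and any axis-parallel box in $\mathbb R^3$, the fraction of units $k$ with $(z_k(x),z_k(x'),z_k(x''))$ in the box is within $M^{-1/3}\le d^{-23}$ of its Gaussian probability.
- **(G2)** For all $h,h'\in[-1,1]^M$ and all indices, the averages over the rows $v$ of $V^\circ$ of the following are within $m^{-1/3}$ of their expectations: $\sigma(u)\sigma(u')$, the integrands in (6) and (7), $v_k^2$, and $(v_kv_{k'}v_M)^2$.
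- **(G3)** $|W^\circ_{ki}|\le\log M$, $|V^\circ_{jk}|\le\log m$, $|a^\circ_j|\le\gamma$ and $\|a^\circ\|\le2$.
- **(G4)** Put $\delta_k(x)=\sum_{j<m}a_j\sigma'(V_j\cdot h(x))V_{jk}$. Initially, $|\delta_k(x)|\le\frac12$ and $|f(x)+f(-x)|\le\frac12$ for all $x$ and $k$.

Here (G1) is the Vapnik–Chervonenkis inequality with a union bound over $2^{3d}$ triples, and (G3) follows from Gaussian tail bounds. For (G2), truncate the entries at $\log m$ and apply Hoeffding's inequality on a net of $m^{O(M)}$ pairs $(h,h')$.

For (G4), condition on $W^\circ,V^\circ$. Both quantities are then centered Gaussian with variance $O(1/M)$, by (G2) and the bound $|g_j(x)+g_j(-x)|\le2|V^\circ_{jM}|$ for $j<m$. A union bound finishes the argument. Until the first active iteration, the allowed perturbations change these quantities by $o(1)$.

Apply (G1) to a grid of mesh $d^{-5}$ in the values of $\sigma(z_k)$. This gives, for all inputs,

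$$\langle h^\circ(x),h^\circ(x')\rangle=\phi(x\cdot x'/d)+O(d^{-4}).\tag{8}$$

**The upper layers.** We analyze the run for as long as it has had at most $M^4$ active iterations. Let $h^{(i)},g^{(i)},y^{(i)}$ be the representations and label used in the $i$th active iteration. Up to perturbations, $a$ equals

$$\bar a=a^\circ+\gamma\sum_iy^{(i)}g^{(i)}.$$

Thus $|a_j|\le2\gamma M^4$. An active iteration changes an entry of $V_j$ by at most $\gamma|a_j|$, so

$$\|V_j-V_j^\circ\|_1\le2\gamma^2M^9+Mm^{-2}\le m^{-1/3}.\tag{9}$$

Substitute $\bar a$ into $f$ and $\delta_k$, and use (6), (9) and (G2). For the current representation $h=h(x)$,

$$\frac{f(x)}{\gamma m}=\sum_iy^{(i)}K(h^{(i)},h)+O(1/M),\tag{10}$$

$$\frac{M\delta_k(x)}{\gamma m}=\sum_iy^{(i)}\big[K_1(h^{(i)},h)h^{(i)}_k+K_2(h^{(i)},h)h_k\big]+O(1/M).\tag{11}$$

Indeed, the accumulated error is $O(M^5m^{-1/3}\log m)$. By Cauchy–Schwarz, $a^\circ$ contributes $O(M/(\gamma\sqrt m))=O(Mm^{-1/10})$.

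An active iteration adds $\gamma y\,\delta_k(x)\sigma'(W_k\cdot x)\,x$ to the row $W_k$. Call unit $k$ *saturated* at $x$ if $|W_k\cdot x|\ge m^{1/10}$. Since $|\delta_k|\le m$, a saturated unit moves by at most $e^{-m^{1/10}}$, and its output is that close to $\pm1$. Over $M^4$ active iterations these errors are smaller than every other error term, so we omit them.

**The early examples.** Let $n_0=\lceil20\log d\rceil$. With probability $1-O(d^{-1/3}\log^2d)$, the sample sequence has two properties.

- **(S1)** If $x$ is among the first $n_0$ inputs and $x'$ is another of the first $n_0+d^2$, then $|x\cdot x'|\le d^{3/4}$.
- **(S2)** For any two of the first $n_0$ inputs, $x'$ and $x''$, a fresh input $x$ satisfies $\Pr(x'\cdot x\ne0,\ x''\cdot x=0)\ge1/(2d)$.

Property (S1) is a union bound using (A3). For (S2), fix $x''$. By (A3), the mean over $x'$ of $\Pr(x'\cdot x=0\mid x''\cdot x=0)$ is at most $d^{-1/3}$. It therefore exceeds $\frac12$ with probability at most $2d^{-1/3}$. Now use the lower bound in (A3) and a union bound.

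**Stage 1: the output weights grow.** Before the first active iteration, (G4) shows that at least one of $(x,y)$ and $(-x,y)$ would be active. By (A2), each iteration is active with conditional probability at least $\frac12$. Denote the first active example by $(x_0,y_0)$ and its representation by $h_0$.

By (G4), this iteration moves the entries of $W$ by at most $\gamma$. Afterwards $h(x)=h^\circ(x)+O(1/M)$ entrywise. By (8), (10) and (K2), $f(x)$ has the sign of $y_0\,x_0\cdot x$ whenever $x_0\cdot x\ne0$. By (A2) and (A3), each following iteration is active with probability at least $\frac14$.

Except with probability $O(1/d)$, the second active example $(x_1,y_1)$ therefore occurs among the first $n_0$. Denote its representation by $h_1$.

**Stage 2: the first input is stored.** Write $t_{ik}=\sigma(z_k(x_i))$ and $\Lambda=\gamma^2m/M\ge m^{1/5}/M$. By (11), the second active iteration adds $c_{1k}x_1$ to $W_k$, where

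$$c_{1k}=\Lambda y_0y_1\big[(1-t_{1k}^2)\,\ell_k+O(1/M)\big],\qquad \ell_k=\alpha t_{0k}+\beta t_{1k}.\tag{12}$$

By (S1), (8) and (K3), the coefficients satisfy $\alpha=\mu(\omega)^2+o(1)$ and $\beta=o(1)$.

Call unit $k$ *regular* if $|\ell_k|\ge d^{-4}$ and $|z_k(x_1)|\le\log d$. All but an $O(d^{-4})$ fraction of the units are regular. To see this, cut the range of $t_1$ into $d^4$ equal intervals. On each of them, $|\ell|<d^{-4}$ confines $t_0$ to an interval of length $O(d^{-4})$ near zero. The conditional density of $z(x_0)$ given $z(x_1)$ is bounded, so these boxes have total probability $O(d^{-4})$. Apply (G1) to them and to the tails $|z(x_1)|>\log d$.

A regular unit has $|c_{1k}|\ge\Lambda/(2d^6)$. From now on we assume nothing about the other units, except that their outputs lie in $[-1,1]$.

Let $h^*_k=\operatorname{sign}\ell_k$ for $k<M$ and $h^*_M=0$. Until an input orthogonal to $x_1$ causes an active iteration, every regular unit behaves as follows.

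- If $x_1\cdot x\ne0$, it is saturated, with output $\xi(x)h^*_k$, where $\xi(x)=y_0y_1\operatorname{sign}(x_1\cdot x)$.
- If $x_1\cdot x=0$, its output is $h_k^\circ(x)+O(1/M)$.

Since $\beta=o(1)$, we have $h^*_k=\operatorname{sign}z_k(x_0)$ on all but an $o(1)$ fraction of the units. Hence (G1) gives

$$|h^*|=1+o(1),\qquad\langle h_0,h^*\rangle=\mathbb E|\sigma(Z)|+o(1),\tag{13}$$

and $\langle h^\circ(x),h^*\rangle=o(1)$ whenever $|x_0\cdot x|\le d^{3/4}$.

**Stage 3: the second input is stored.** Consider the next $d^2$ iterations, stopping at the first active one with $x_1\cdot x=0$. Define the integer $n=y_0\sum y\,\xi(x)$, summing over the active examples of this stage so far. Each of their representations equals $\xi(x)h^*$ outside an $O(d^{-4})$ fraction of coordinates. By (K1) and (10),

$$\frac{f(x)}{\gamma m}=y_0K(h_0,h)+y_1K(h_1,h)+y_0nK(h^*,h)+O(d^{-2}).\tag{14}$$

We claim that $n$ stays in $\{0,-1\}$. For such $n$, and for $x_1\cdot x\ne0$, the right side of (14) is

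$$y_0\,\xi(x)\big(\kappa+n\omega^2+o(1)\big),$$

where the constant $\kappa$ is the limit of $K(h_0,h^*)$ determined by (8) and (13). By (K2) and Cauchy–Schwarz,

$$0<\kappa\le\omega\,(\mathbb E\sigma(\omega Z)^2)^{1/2}<\omega^2.$$

Since $\gamma m\to\infty$, such an example is active exactly when $f$ has the wrong sign. An active iteration therefore sends $n=0$ to $n=-1$, and $n=-1$ to $n=0$. This proves the claim. By (A2) and (A3), each transition has probability at least $\frac14$ per iteration.

Now suppose that $n=0$, $x_1\cdot x=0$ and $x_0\cdot x\ne0$. By (8), the second term of (14) is $O(d^{-4})$. By (K2), the first has magnitude at least $c/d$ and the sign of $y_0\,x_0\cdot x$. Thus one of $(x,y)$ and $(-x,y)$ is active.

By (S2), each pair of consecutive iterations ends the stage with conditional probability at least $1/(16d)$. Except with probability $e^{-cd}$, the stage ends within $d^2$ iterations at an active example $(x_2,y_2)$ with $x_1\cdot x_2=0$. By (A1), $y_2=-y_1$.

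Apply (11) at this iteration, and collect the terms from this stage using (K1). Each regular row receives $c_{2k}x_2$, where

$$c_{2k}=\Lambda y_2\big[(1-t_{2k}^2)(\alpha_0t_{0k}+\alpha_1t_{1k}+\alpha_2t_{2k}+\alpha_*h^*_k)+O(1/M)\big].\tag{15}$$

The four coefficients do not depend on $k$. By (S1), (K3) and $|n|\le1$,

$$|\alpha_0|,|\alpha_1|=\mu(\omega)^2+o(1),\qquad\alpha_2=o(1),\qquad|\alpha_*|\le\mu(1)\mu(\omega)+o(1).$$

*Claim. For every $\lambda$ with $|\lambda|\le d+1$, at least two regular units satisfy $\ell_k>0$ and $|c_{2k}/c_{1k}+\lambda|\le1/(4d^2)$.*

First ignore the $O(1/M)$ terms in (12) and (15), and treat $(t_0,t_1,t_2)$ as free variables. Set $t_2=0$ and $t_0=(d^{-2}-\beta t_1)/\alpha$. Then $\ell=d^{-2}$, $h^*=1$ and $t_0=o(1)$. The equation $c_2=-\lambda c_1$ becomes

$$\alpha_0t_0+\alpha_1t_1+\alpha_*=-y_0y_1y_2\,\lambda d^{-2}(1-t_1^2).$$

The right side is $O(1/d)$. Let $\bar t=\frac12(1+\mu(1)/\mu(\omega))$, which is less than $1$. At $t_1=\bar t$ and $t_1=-\bar t$, the left side has opposite signs and magnitude at least $c$. By continuity, there is a solution with $|t_1|\le\bar t$.

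The corresponding point $(\sigma^{-1}(t_i))_{i=0}^2$ lies in a fixed compact set. The cube of side $d^{-7}$ around it has Gaussian probability at least $cd^{-21}$, by (S1). By (G1), it contains at least two units, and these are regular with $\ell_k>0$.

On this cube, $c_1/\Lambda$ and $c_2/\Lambda$ differ from their values at the solution by $O(d^{-7})$, including the ignored terms. Also $|c_1/\Lambda|\ge cd^{-2}$. The ratio is therefore $-\lambda+O(d^{-4})$, which proves the claim.

**Stage 4: the output layer converges.** For $(x,y)$ in the support, put $p=x_1\cdot x/\nu$ and $q=x_2\cdot x/\nu$. By (A1), $p$ is odd and $q$ is even if $y=y_1$. If $y=-y_1$, then $p$ is even and $q$ is odd.

Let $\mathcal R$ be the set of fractions with an even numerator and an odd denominator, both at most $d$ in absolute value. Then $|\mathcal R|=O(d^2)$, and

$$y=-y_1\iff q\ne0\ \text{ and }\ p/q\in\mathcal R.$$

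For each $r\in\mathcal R$, use the claim with $\lambda=r\pm1/(2d^2)$ to select units $k_r^\pm$. For one of these values of $\lambda$, also select two distinct units $k',k''$.

Distinct fractions with denominators at most $d$ differ by at least $d^{-2}$. For every selected unit, this gives $|p+qc_{2k}/c_{1k}|\ge1/(4d^2)$ on the whole support. Its pre-activation has magnitude at least

$$\Lambda/(8d^8)-O(d\log M)\ge2m^{1/10}.$$

So the selected units are saturated on the whole support, and they remain saturated. Each has output $y_0y_1\operatorname{sign}(p-\lambda q)$.

It follows that $h_{k'}h_{k''}=1$. Likewise $h_{k_r^-}h_{k_r^+}=1$, except that this product is $-1$ when $q\ne0$ and $p/q=r$. Consequently, the multilinear quadratic form

$$P(h)=(1-|\mathcal R|)\,h_{k'}h_{k''}+\sum_{r\in\mathcal R}h_{k_r^-}h_{k_r^+}$$

satisfies $y_1P(h(x))=y$, whatever the other units do.

Define a comparison vector by $a^*_m=0$ and

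$$a^*_j=-\frac{y_1M^3}{m}\,P(V_j^\circ)\,V^\circ_{jM}\qquad(j<m).$$

The coefficients of $P$ have absolute sum $O(d^2)$. Hence (G2) gives $\|a^*\|=O(d^2M^{3/2}/\sqrt m)$. By (7), (9) and (G2), at every later iteration and on the whole support,

$$y\,a^*\cdot g(x)=-\mathbb E\sigma'''(|h(x)|Z)+o(1)\ge c.$$

At most $2d^2$ active iterations precede this stage, so at its start $\|\bar a\|\le3d^2\gamma\sqrt m$. Each further active iteration increases $\bar a\cdot a^*$ by at least $c\gamma$. It also has $y\,\bar a\cdot g\le2$, so it increases $\|\bar a\|^2$ by at most $4\gamma+\gamma^2m\le2\gamma^2m$. After $U$ such iterations, Cauchy–Schwarz gives

$$U=O\big(d^2M^{3/2}(d^2+\sqrt U)\big),\qquad\text{so}\qquad U=O(d^4M^3).$$

The total number of active iterations therefore never reaches $M^4$, and all the estimates hold for the entire run. The failure probabilities sum to $O(d^{-1/3}\log^2d)\le d^{-1/4}$.

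Every misclassified example is active. Since examples are fresh, the expected number of mistakes in $N$ iterations is $N\,\mathbb E\operatorname{err}(\theta^R)$, which proves (2). Without perturbations, the parameters are constant after the last active iteration. Every point of the finite support almost surely appears again, so the final hinge loss is zero. ∎

### B. Proof of Corollary III.2

If $x,x'$ have Hamming distance $r$, then $x\cdot x'/2=d/2-r$ and $yy'=(-1)^r$. Since $d/2$ is odd, (A1) holds with $\nu=2$. Condition (A2) holds because $d$ is even. Stirling's formula and Hoeffding's inequality give (A3). Now take $M=d^{70}$, $m=M^{200}$ and $N=dM^4$ in (2).

For (3), the vectors $Wx$ and $Wx'$ are standard Gaussian with coordinatewise correlation $\rho=x\cdot x'/d$. A Hermite expansion, averaged over $V$ and $a$, gives

$$\mathbb E_\theta f(x)f(x')=\sum_kb_k\rho^k,\qquad b_k\ge0,\qquad\sum_kb_k=\mathbb Ef(x)^2\le1.$$

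The left side of (3) equals $\sum_kb_k\,\mathbb E[yy'\rho^k]$. The terms with $k<d$ vanish. The remaining terms sum to at most $\mathbb E|\rho|^d\le2^{-d}+2e^{-d/8}$. The argument for $\sigma(f)$ is identical. ∎

### C. Proof of Theorem IV.1

We use three standard facts about $\bar E$.

- *Witt's theorem* [20, Ch. 7]: every injective $Q$-preserving linear map from a subspace of $\bar E$ into $\bar E$ extends to a $Q$-preserving linear bijection of $\bar E$.
- *The quadratic Gauss sum*: $Q$ takes each value $2^{d-3}\pm2^{d/2-2}$ times.
- *Lindsey's inequality*: $\big|\sum_{e,e'\in S}(-1)^{e\cdot e'}\big|\le|\bar E|^{1/2}|S|$ for every $S\subset\bar E$.

By the first two facts, for $w\ne0$ the vector $Tw$ is uniform among the nonzero vectors with the same value of $Q$, and there are at least $2^{d-4}$ of these. Write $\bar C=C/\{\mathbf0,\mathbf1\}$, so that $|\bar C|=2^{d/2-1}$.

**(i)** Two examples satisfy $x\cdot x'/4=d/4-|e+e'|/2$ and $yy'=(-1)^{Q(e+e')}$. Since $d/4$ is odd, (A1) holds with $\nu=4$. Condition (A2) follows from $\mathbf1\in C$ and $Q(\mathbf1)=0$.

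For each fixed $x$, the inner product $x\cdot x'$ has the law of $d-2|e|$ with $e$ uniform in $C$. Averaged over $C$, the tail probability in (A3) is at most $2^{1-d/2}+32e^{-\sqrt d/2}$. By Markov's inequality, the tail condition fails with probability $O(d^3e^{-\sqrt d/2})$.

It remains to count orthogonal pairs. Let $\Omega=\{w\in\bar E:Q(w)=1\}$, and let $S\subset\Omega$ consist of the classes of weight $d/2$. Then $\Pr(x\cdot x'=0)=X/2$, where $X=|\bar C\cap S|/|\bar C\cap\Omega|$. We have

$$\mathbb EX=|S|/|\Omega|=\Theta(d^{-1/2}).$$

Two independent uniform elements of $\bar C\cap\Omega$ coincide with probability $O(2^{-d/2})$. Otherwise, by Witt's theorem, they form a uniform pair of distinct orthogonal elements of $\Omega$. By Lindsey's inequality, the number of such pairs is $|\Omega|^2/2+O(2^{3d/2})$, and the number lying in $S$ is $|S|^2/2+O(2^{3d/2})$. Thus $\operatorname{Var}X=O(2^{-d/2})$. Chebyshev's inequality completes (A3).

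**(ii)** Identify examples with elements of the group $E\times\{\pm1\}$. Averaged over the task, one example $(z,y)$ has law $\mathcal D_0$. A second example from the same task is $(z+e,\,y(-1)^{Q(e)})$. Here $e$ is uniform in the random code $C$ and independent of $(z,y)$.

The left side of (4) is therefore the quadratic form of a convolution operator, with the constant character removed. Its eigenvalues are

$$\mathbb E\,(-1)^{w\cdot e+bQ(e)}=\Pr_C\big(w\cdot e=bQ(e)\text{ for all }e\in C\big),$$

where $w\in\mathbb F_2^d/\{\mathbf0,\mathbf1\}$, $b\in\{0,1\}$ and $(w,b)\ne(0,0)$. The equality holds because the exponent is linear on $C$.

This probability is zero if $w$ has odd weight, since $\mathbf 1\in C$. It is also zero if $(w,b)=(0,1)$. Otherwise $w$ is a nonzero element of $\bar E$, and the event requires $T^{-1}w$ to lie in a fixed set of size $2^{d/2-1}$. Its probability is at most $2^{3-d/2}\le\varepsilon^2$, which proves (4).

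**(iii)** Let the oracle return the mean under $\mathcal D_0$ whenever this is valid. The queries along the resulting null run are independent of the task. By (4) and Markov's inequality, some null answer is invalid with probability at most $n\varepsilon^2/\tau^2$. The classifier produced by the null run has error $\frac12$ under $\mathcal D_0$. By (4), its average error on the true task is at least $\frac12-\varepsilon$. ∎

### D. Proofs of Theorem V.1 and Corollary V.2

Let $\varphi$ be the density of $\mathcal N(0,\tau^2I)$, and fix a map $\Gamma$ of norm at most $G$. The density at $u$ of $\Gamma(x,y)/B+\mathcal N(0,\tau^2I)$ is the mean of $\psi_u(x,y)=\varphi(u-\Gamma(x,y)/B)$.

Compare this density under $\mathcal D_{C,s}$ and $\mathcal D_0$. By (4) and Cauchy–Schwarz, the average total variation distance is at most

$$\varepsilon\int\big(\mathbb E_{\mathcal D_0}\psi_u^2\big)^{1/2}du\le\varepsilon\Big(\mathbb E_{\mathcal D_0}\int\frac{\psi_u^2}{\varphi(u)}\,du\Big)^{1/2}\le\varepsilon\,e^{G^2/(2B^2\tau^2)}.$$

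Replace the $B$ examples in (5) one at a time. Adding an independent vector cannot increase total variation, so one iteration contributes at most $B$ times this bound.

Now condition on the private randomness. The distance between the two complete runs is at most the sum of the one-step distances averaged along the null run. Along that run, the maps are independent of the task, so the bound above applies at each of the $N$ iterations. As in part (iii), the null run has average error at least $\frac12-\varepsilon$. This proves Theorem V.1 and the second assertion of Corollary V.2.

For the first assertion, Gaussian tail bounds show that, except with probability $O(1/d)$, the noise perturbs every parameter by at most $m^{-2}$ in total over $N$ iterations. In the proof of Theorem III.1 we have $|a_j|\le1$ and $|\delta_k|\le m$. Every gradient therefore has norm $O(m\sqrt{Md})\le m^2$, and clipping has no effect. Apply Theorem III.1 and Theorem IV.1(i). ∎
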